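# Recovering the test regression function under sample selection bias by graph-based regularization

Claude

*Autonomous unpublished manuscript*

Under general sample selection bias one may discard the labels which cannot be trusted and let a graph-based regularizer fill the gap. We ask whether the values it fills in are the regression function of the test distribution. We bound the $L_1$ distance between the two for finite samples, without assuming a lower bound on the density or a connected graph, and we give a corresponding lower bound.

The bounds are then applied to classes of arbitrary shape observed with additive noise. For multivariate Laplace noise the unnormalized graph Laplacian attains the parametric rate at a fixed bandwidth, in every dimension. No other radial noise and no other degree normalization is consistent at all fixed bandwidths. For small symmetric, smooth and strongly log-concave noise, in particular Gaussian noise, the error is a vanishing fraction of the Bayes risk, uniformly over label-dependent selection mechanisms. For isotropic noise our rate is sharp.

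## 1.1 Introduction

If the decision to label a point depends on its label, the regression functions $\eta_{\rm tr}$ and $\eta_{\rm te}$ of the training and test distribution differ. The difference matters most near the decision boundary. A lender, for example, may have reliable records for clearly good and clearly bad customers, while the borderline cases on record were picked using information which is no longer available. These are the cases for which a probability of default is needed.

Hein [2009] proposes to discard the doubtful labels and to extend the remaining ones along a neighborhood graph adapted to the test density $p$. The available regularizers have the limits
$$\int\|\nabla f\|^2p^{2-2\lambda}\,dx,$$
where $\lambda$ is the exponent of the degree normalization, and he takes $\lambda=0$ as the simplest case. The justification is a cluster assumption, which concerns only the sign of the solution. In this article we ask about its values. When does the regularizer reconstruct $\eta_{\rm te}$ itself on the region where no label is used, and does this single out a value of $\lambda$?

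The existing theory of the harmonic solution of Zhu et al. [2003] does not answer this. Calder et al. [2020] prove rates of convergence to the solution of $\operatorname{div}(p^2\nabla f)=0$, for noise-free labels and a density bounded below, but do not compare this solution with a regression function. Convergence of Laplacian methods to the regression function is known when unbiased labels are spread over the whole domain [Du et al., 2017, García Trillos and Murray, 2019, Green et al., 2021]. Nadler et al. [2006] argue by a formal calculation that for two Gaussian clouds the sign of the second eigenfunction approximates the Bayes classifier. García Trillos et al. [2019] relate eigenfunctions to the posterior probabilities of a well-separated mixture. Their error terms are at least of the order of the overlap of the components, which is the order of the Bayes risk $R^*$. For our question this is not enough, since already $\operatorname{sign}\eta_{\rm te}$ has $L_1$ distance $2R^*$ from $\eta_{\rm te}$.

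The closest earlier idea comes from generative models. Christensen et al. [2025] reverse a Brownian motion stopped at an exponential time by means of Doob's $h$-transform. The reversed diffusion has drift $\nabla\log p$, its endpoint has the posterior law, and they suggest using it for classification. This is the continuum form of the identity behind Section 1.4. What we add there is that the identity is exact at a positive bandwidth, the resulting rates on a random graph, and the converse. Our main result, Theorem 1.6, concerns noise for which no such identity holds. To our knowledge it is the first bound of order $o(R^*)$ for the distance between propagated labels and the regression function across an unlabeled region.

## 1.2 Model and learning problem

Let $(X_i,Y_i,s_i)$, $i=0,\dots,m$, be i.i.d. in $\mathbb R^d\times\{-1,1\}\times\{0,1\}$, where $(X_i,Y_i)$ follows the test distribution. All $X_i$ are observed, and $Y_i$ is observed if $s_i=1$. We write $p_\pm(x)=p(\pm,x)$ for the joint densities, assumed positive almost everywhere, and
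$$p=p_++p_-,\qquad \eta=\eta_{\rm te}=\frac{p_+-p_-}{p},\qquad w=\frac{2p_+p_-}{p},\qquad R^*=\int\min\{p_+,p_-\}.$$
Note that $w=(1-\eta)p_+=(1+\eta)p_-$ and $\min\{p_+,p_-\}\le w\le2\min\{p_+,p_-\}$.

Labels are kept only in a given *trusted region* $T$. We put
$$\ell_i=s_i1_T(X_i),\qquad a_\pm(x)=1_T(x)\,p(s=1|\pm,x),\qquad a(x)=1_T(x)\,p(s=1|x).$$

**The estimator** Let $k$ be a bounded radial probability density supported in the unit ball, and let $k_h=h^{-d}k(\cdot/h)$. Put $k_{ij}=k_h(X_i-X_j)$ for $i\ne j$, $k_{ii}=0$, and $D_i=\frac1m\sum_jk_{ij}$. The estimator $\hat f$ minimizes
$$\sum_{i,j:\,k_{ij}>0}\frac{k_{ij}}{(D_iD_j)^\lambda}(f_i-f_j)^2\qquad\text{subject to } f_i=Y_i\text{ whenever }\ell_i=1 .$$
On components of the graph without a kept label we set $\hat f=0$. This is the hard-constraint version of the learning problem of Hein [2009]. His density-ratio weights are not needed here, because the pooled sample has density $p$. By the maximum principle $|\hat f_i|\le1$, and
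$$\sum_jk_{ij}D_j^{-\lambda}(\hat f_j-\hat f_i)=0\qquad\text{if }\ell_i=0. \tag{1.1}$$
Unless stated otherwise $\lambda=0$. We measure the error on the unlabeled points,
$$\mathcal E=\mathbf E\big[(1-\ell_0)\,|\hat f_0-\eta(X_0)|\big].$$
Since $\mathbf E[|Y-\eta(X)|\mid X]=1-\eta^2=2w/p$, the error on all points satisfies
$$\mathbf E|\hat f_0-\eta(X_0)|\le\mathcal E+2\int_Tw. \tag{1.2}$$

**The additive noise model** In Sections 1.4 to 1.6 we assume $X=Z+\xi$, where $Z$ is bounded and $\xi$ is independent of $(Z,Y)$ with density $q$. Thus $p_\pm=q*\mu_\pm$, where $\mu_\pm=\mathrm P(Z\in\cdot\,,Y=\pm1)$ are nonzero. We call the supports $K_\pm$ of $\mu_\pm$ the *cores* of the classes and put $K=K_+\cup K_-$. The cores need not be smooth, connected or linearly separable. Once $T$ and $h$ are chosen, the estimator uses no knowledge of $q$, of $\mu_\pm$ or of the selection mechanism.

We write $S^r$ for the closed $r$-neighborhood of a set $S$. The positive constants $c,C$ may change from line to line. The function $M(t)=\int k(y)\cosh(ty_1)\,dy$ satisfies
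$$1+ct^2\le M(t)\le e^t,\qquad 0\le M'(t)\le te^t\qquad(t\ge0). \tag{1.3}$$

## 1.3 Upper and lower bounds for the distance to the regression function

In this section we assume no model for $p_\pm$. The bounds depend on how each density compares with its own local average,
$$A_\pm=\frac{k_h*p_\pm}{p_\pm},\qquad A=\frac{k_h*p}{p},\qquad\bar A=\max\{A_+,A_-\}.$$
We define the *bias function*
$$\beta=w\,(A_+-A_-)+k_h*\big(w\,(a_+-a_-)\big)$$
and the effective sample size $N=mh^d/\|k\|_\infty$.

**Theorem 1.1** *Let $\varphi>0$ be measurable, put $\chi=\varphi p$, and suppose that $k_h*\chi$ is bounded. Suppose that for some $v>0$*
$$V:=\varphi\,(k_h*p)-k_h*\big((1-a)\chi\big)\ge v\qquad\text{a.e. on }\Omega=\{a<1\}.$$
*Then, with $Q=\varphi^2(k_h*p)+k_h*(\varphi\chi)$,*
$$\frac v2\,\mathcal E\le\int_\Omega\chi|\beta|+2\int_\Omega\chi\sqrt{\frac{w\bar A}{N}}+\int_\Omega p\,\min\Big\{v+2k_h*\chi,\ \frac{Q}{vN}\Big\}. \tag{1.4}$$

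Proof: The first step is a discrete form of the inequality of Kato [1972]. Put $g_i=\ell_iY_i+(1-\ell_i)\eta(X_i)$ and $e_i=\hat f_i-g_i$. Then $|e_i|\le2$, $e_i=0$ if $\ell_i=1$, and $\mathcal E=\mathbf E|e_0|$. Further put
$$\varphi_i=(1-\ell_i)\varphi(X_i),\qquad\hat\beta_i=\frac1m\sum_jk_{ij}(g_j-g_i),\qquad\hat V_i=\frac1m\sum_jk_{ij}(\varphi_i-\varphi_j).$$
If $\ell_i=0$, Equation 1.1 gives $\frac1m\sum_jk_{ij}(e_i-e_j)=\hat\beta_i$, and therefore $\frac1m\sum_jk_{ij}(|e_i|-|e_j|)\le|\hat\beta_i|$. We multiply by $\varphi_i$ and sum over $i$. By symmetry of $k_{ij}$ this yields $\sum_i|e_i|\hat V_i\le\sum_i\varphi_i|\hat\beta_i|$. All terms are integrable because $k_h*\chi$ is bounded, so by exchangeability $\mathbf E|e_0|\hat V_0\le\mathbf E\varphi_0|\hat\beta_0|$. Hence
$$\frac v2\,\mathcal E\le\mathbf E\,\varphi_0|\hat\beta_0|+2\,\mathbf E\Big[(1-\ell_0)\big(\tfrac v2-\hat V_0\big)_+\Big]. \tag{1.5}$$

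We now condition on $X_0=x\in\Omega$ and $\ell_0=0$. Both $\hat\beta_0$ and $\hat V_0$ are then averages of $m$ i.i.d. terms. We have
$$p\,\mathbf E[g_1|X_1=\cdot\,]=p\eta+w(a_+-a_-),$$
$$k_h*(p\eta)-\eta\,(k_h*p)=(1-\eta)\,k_h*p_+-(1+\eta)\,k_h*p_-=w(A_+-A_-).$$
Thus $\hat\beta_0$ has mean $\beta(x)$. For the variance we use $(g_1-\eta(x))^2\le(Y_1-\eta(x))^2+(\eta(X_1)-\eta(x))^2$ and Jensen's inequality:
$$\operatorname{Var}\hat\beta_0\le\frac2N\mathbf E\big[k_{01}(Y_1-\eta(x))^2\big]=\frac{2w}N\big[(1-\eta)A_++(1+\eta)A_-\big]\le\frac{4w\bar A}N.$$
Integrating against $(1-a)\varphi p\,dx$ bounds the first term of (1.5) by the first two terms of (1.4).

The variable $\hat V_0$ has mean $V(x)\ge v$. Its variance is at most $Q(x)/N$, since $(\varphi_0-\varphi_1)^2\le\varphi_0^2+\varphi_1^2$. With $t=V(x)-\hat V_0$ we have
$$\big(\tfrac v2-\hat V_0\big)_+\le\big(t-\tfrac v2\big)_+\le\frac{t^2}{2v}.$$
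We also have $(\frac v2-\hat V_0)_+\le\frac v2+\frac1m\sum_jk_{0j}\varphi_j$, whose mean is at most $\frac v2+k_h*\chi(x)$. These two bounds give the last term of (1.4). $\square$

The basic choice is $\varphi=1/p$. Then $\chi=1$ and
$$V=(A-1)+k_h*a,\qquad pQ=A+p\,\big(k_h*(1/p)\big). \tag{1.6}$$
The condition $V\ge v$ is a quantitative cluster assumption. Every point has to lie in a valley of the test density, where $p$ is below its local average, or else close to enough kept labels. Both parts of the bias are weighted by $w$, whose total mass is at most $2R^*$. This is what makes bounds of order $o(R^*)$ possible.

The next theorem shows that the bias is really incurred. For $\lambda\in\mathbb R$ and $D=k_h*p$ let
$$\beta^{(\lambda)}(x)=\int k_h(x-y)\,p(y)D(y)^{-\lambda}\big(\eta(y)-\eta(x)\big)\,dy,$$
so that $\beta^{(0)}=w(A_+-A_-)$.

**Theorem 1.2** *Fix $h>0$ and $\lambda\in\mathbb R$. Let $U$ be compact with $\inf_Up>0$ and $U^h\cap T=\emptyset$. Then*
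$$\liminf_{m\to\infty}\mathcal E\ \ge\ \frac{\int_U|\beta^{(\lambda)}|}{(1+\sup_UA)\,\sup_{U^h}D^{-\lambda}}.$$

Proof: If $X_i\in U$, then $i$ and all its neighbors are unlabeled. With $e_j=\hat f_j-\eta(X_j)$, Equation 1.1 gives
$$b_i:=\frac1m\sum_jk_{ij}D_j^{-\lambda}\big(\eta(X_j)-\eta(X_i)\big)=\frac1m\sum_jk_{ij}D_j^{-\lambda}(e_i-e_j).$$
With $\psi_i=1_U(X_i)/p(X_i)$ it follows that
$$\sum_i\psi_i|b_i|\le\max_{X_j\in U^h}D_j^{-\lambda}\ \sum_{X_j\in U^h}|e_j|\Big(\psi_jD_j+\frac1m\sum_ik_{ij}\psi_i\Big).$$
The function $D$ is continuous and positive, hence bounded below on $U^h$. By Hoeffding's inequality and a union bound over the vertices, the following hold uniformly with probability tending to one:

- $D_j=D(X_j)+o(1)$;
- $b_i=\beta^{(\lambda)}(X_i)+o(1)$ for $X_i\in U$;
- the last bracket is at most $\sup_UA+1+o(1)$.

By the law of large numbers the left side, divided by $m+1$, tends to $\int_U|\beta^{(\lambda)}|$ in probability. The claim follows since $\mathcal E$ is the expectation of $\frac1{m+1}\sum_j(1-\ell_j)|e_j|$. $\square$

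## 1.4 Necessary and sufficient conditions for exact recovery

The multivariate Laplace density $G$ with parameter $\kappa>0$ has the characteristic function $(1+\|t\|^2/\kappa^2)^{-1}$, see Kotz et al. [2001]. It is a multiple of $\|x\|^{1-d/2}\mathsf K_{d/2-1}(\kappa\|x\|)$, where $\mathsf K$ is the modified Bessel function of the second kind. We use the following standard properties.

- $G$ is radially decreasing, and $\Delta G=\kappa^2G$ outside the origin.
- $\|\nabla\log G(x)\|\le C(1+1/\|x\|)$, and $G(x)\le C_re^{-\kappa\|x\|}$ for $\|x\|\ge r>0$.
- For $d\ge3$, $G(x)\asymp\|x\|^{2-d}$ on bounded sets.

Suppose $\Delta u=\kappa^2u$ near the closed ball $B(x,h)$. The spherical means of $u$ around $x$ solve the radial equation and are regular at zero, so they are determined by $u(x)$. Comparison with $\cosh(\kappa y_1)$ gives $k_h*u(x)=M(\kappa h)u(x)$. For Laplace noise we therefore have
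$$A_+=A_-=A=M(\kappa h)>1\qquad\text{outside }K^h. \tag{1.7}$$
Thus the first part of the bias vanishes away from the cores, whatever the bandwidth.

**Theorem 1.3** *Let $q=G$ and fix $h>0$. Suppose that $K^{2h}\subset T$ and that $p(s=1|x)=1$ on $T$. Then*
$$\mathcal E\le C\,m^{-1/2},$$
*where $C$ depends only on $d,k,\kappa,h$ and $\max_{z\in K}\|z\|$.*

Proof: We apply Theorem 1.1 with $\varphi=1/p$. Here $\Omega=T^c$ and $a_+=a_-$. By (1.6) and (1.7), $\beta=0$ on $\Omega$ and we can take $v=M(\kappa h)-1$. Outside $K^h$ the gradient of $\log p$ is bounded, so $Q\le C/p$ on $\Omega$. We use $w\le p$ and bound the minimum in (1.4) by the geometric mean. This gives $\mathcal E\le Cm^{-1/2}\int_\Omega\sqrt p$, and $p\le Ce^{-\kappa\|x\|}$ on $\Omega$. $\square$

The measures $\mu_\pm$ are arbitrary, and so is the selection outside $T$. We now show that both the noise and the normalization are forced.

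**Theorem 1.4** *Let $\lambda\in\mathbb R$, and let $q$ be a radial density which is positive and $C^2$ outside the origin. Suppose that $\mathcal E\to0$ as $m\to\infty$ whenever $h>0$ is fixed, $\mu_+$ and $\mu_-$ are point masses at different points, $T=K^{2h}$ and $s\equiv1$. Then $\lambda=0$ and $q$ is a multivariate Laplace density.*

Proof: Let $\mu_+=\vartheta\delta_{z_+}$ and $\mu_-=(1-\vartheta)\delta_{z_-}$, and let $x\notin K$. For small $h$, Theorem 1.2 applies to a small ball around $x$. By continuity $\beta^{(\lambda)}(x)=0$. As $h\to0$ we have $pD^{-\lambda}\to p^{1-\lambda}$ in $C^1$ near $x$, and Taylor expansion gives
$$\beta^{(\lambda)}(x)=\frac{h^2}2\Big(\int k(y)y_1^2\,dy\Big)\,p^{1-\lambda}\Big[\Delta\eta+2(1-\lambda)\langle\nabla\log p,\nabla\eta\rangle\Big]+o(h^2).$$
So the square bracket vanishes, that is $\operatorname{div}(p^2\nabla\eta)=2\lambda\langle\nabla\log p,p^2\nabla\eta\rangle$. Put $\gamma_\pm=\nabla\log p_\pm(x)$ and $u=p_+(x)/p(x)$. Using $p^2\nabla\eta=2(p_-\nabla p_+-p_+\nabla p_-)$ we obtain
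$$\frac{\Delta p_+}{p_+}-\frac{\Delta p_-}{p_-}=2\lambda\,\big\langle u\gamma_++(1-u)\gamma_-,\ \gamma_+-\gamma_-\big\rangle .$$
As $\vartheta$ varies, $u$ runs through $(0,1)$ and all other quantities stay fixed. Hence $\lambda\|\gamma_+-\gamma_-\|^2=0$. The vectors $x-z_\pm$ are an arbitrary pair of distinct nonzero vectors, and $\nabla\log q$ is not constant because $q$ is integrable. Therefore $\lambda=0$, and $\Delta q=c_0q$ outside the origin for a constant $c_0$.

For $c_0<0$ every nonzero radial solution changes sign. For $c_0=0$ none is integrable at infinity. For $c_0=\kappa^2>0$ the radial solutions are spanned by $G$ and an exponentially growing function. Thus $q=G$. $\square$

Theorem 1.3 requires unbiased labels near the cores. If the cores have codimension larger than two, no unbiased label is needed anywhere. The density is then singular enough to carry boundary values on a thin set, an effect which Calder and Slepčev [2018] produce deliberately by reweighting the graph.

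**Theorem 1.5** *Let $q=G$ and $K_+\cap K_-=\emptyset$. Suppose that $\operatorname{vol}(K^r)\le C_0r^\gamma$ for $r\le1$, where $\gamma>2$. For every $\pi_0\in(0,1)$ there is an $L$ such that for every $L'\ge L$ the following holds. If*
$$h=m^{-1/(d+2\gamma)},\qquad K^{Lh}\subset T\subset K^{L'h},\qquad p(s=1|x)\ge\pi_0\text{ on }T,$$
*then*
$$\mathbf E|\hat f_0-\eta(X_0)|\le C\,m^{-(\gamma-2)/(d+2\gamma)}.$$
*The constant does not depend on $m$, on $T$ or on the selection mechanism.*

Proof: The volume condition implies $d\ge3$. Put $r=Lh/2$. We may assume that $m$ is large, so that $r\le1$. Let $\tilde G$ be $G$ truncated at its value on the sphere of radius $r$. Put $\tilde p_\pm=\tilde G*\mu_\pm\le p_\pm$, $\tilde p=\tilde p_++\tilde p_-$ and $\varphi=1/\tilde p$. Then $\chi=1$ outside $K^r$.

The function $\log\tilde G$ is $(C_1/r)$-Lipschitz with $C_1=C_1(d,\kappa)$, and hence so is $\log\tilde p$. Over a distance $h$ both $\tilde G$ and $\varphi$ change by at most the factor $\tau=e^{2C_1/L}$. We fix $L\ge4$ so large that $\tau\le2$ and $\tau(1-\pi_0)\le1-\pi_0/2$.

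If $x\in K^{r+h}$, then $B(x,h)\subset T$ and
$$V(x)\ge\big(1-\tau(1-\pi_0)\big)\frac{k_h*p(x)}{\tilde p(x)}\ge\frac{\pi_0}4.$$
Otherwise $\chi=1$ on $B(x,h)$, and $V(x)\ge M(\kappa h)-1$ by (1.7). So we can take $v=ch^2$.

Next we claim that $\int_{B(x,h)}G\le Ch^d\tilde G(x)$. For $\|x\|\ge2r$ this follows from $\tau\le2$. For $\|x\|<2r$ the left side is at most $\int_{B(0,h)}G\le Ch^2$, while $\tilde G(x)\ge ch^{2-d}$. Integrating the claim against $\mu_\pm$ gives $\int_{B(x,h)}p_\pm\le Ch^d\tilde p_\pm(x)$, and hence
$$\bar A\le C,\qquad\int_{B(x,h)}\chi\le Ch^d,\qquad k_h*\chi\le C,\qquad Q\le C\varphi .$$
By Fubini's theorem, $\int_S\chi\le C\operatorname{vol}(S^h)$ for every measurable $S$.

Every point has distance at least $\frac12\operatorname{dist}(K_+,K_-)$ from one of the cores, so $w\le Ce^{-\kappa\|x\|}$. Thus $\beta$ is bounded, and by (1.7) it vanishes outside $K^{(L'+1)h}$. The first term of (1.4) is therefore at most $Ch^\gamma$. Since $N\asymp h^{-2\gamma}$, so is the second.

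With $t=vN\asymp h^{2-2\gamma}$, the third term is at most $C\int\min\{p,\chi/t\}$. Splitting the integral into $K^1$ and its complement, where $p\le Ce^{-\kappa\|x\|}$, bounds it by $Ct^{-1}(\log t)^d$. This is at most $Ch^\gamma$ because $\gamma>2$. Hence $\mathcal E\le Ch^{\gamma-2}$, and (1.2) adds at most $Ch^\gamma$. $\square$

Theorem 1.3 of Hein [2009] expresses $\eta_{\rm te}$ through $\eta_{\rm tr}$ and the selection index $s(x)$, provided all selection probabilities are positive. Solving for the index gives $s(x)=(\eta_{\rm tr}-\eta_{\rm te})/(1-\eta_{\rm tr}\eta_{\rm te})$. The discarded labels determine $\eta_{\rm tr}$. In the setting of Theorem 1.5, comparing them with the propagated values therefore identifies the selection index as well.

## 1.5 Recovery for general small noise

By Theorem 1.4 the bias does not vanish for Gaussian noise. We show that it is nevertheless negligible when the noise is small. The reason is that almost all of the Bayes risk is incurred halfway between closest points of the two cores. There the two class densities decay at the same exponential rate in opposite directions, and so $A_+\approx A_-$.

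Let $\Psi\in C^2(\mathbb R^d)$ be even, with $\Psi(0)=0$ and $c_1I\preceq\nabla^2\Psi\preceq c_2I$ for some $c_1,c_2>0$. We take
$$q(x)=Z_\varepsilon^{-1}e^{-\Psi(x)/\varepsilon},\qquad Z_\varepsilon\asymp\varepsilon^{d/2}.$$
This includes Gaussian noise of covariance $\varepsilon\Sigma$ for every positive definite $\Sigma$. Let $\mu_\pm$ be fixed, with disjoint cores, and put
$$\Psi^*=\min_{z\in K_+,\,z'\in K_-}\Psi\Big(\frac{z'-z}2\Big)>0 .$$
The midpoints of the minimizing pairs form a compact set $\Pi$, the set of *passes*. We fix one minimizing pair $(z_+,z_-)$ and define
$$\omega(r)=\min_\pm\mu_\pm\big(B(z_\pm,r)\big),\qquad\delta=\varepsilon\log\frac1\varepsilon+\inf_{0<r\le1}\Big\{r+\varepsilon\log\frac1{\omega(r)}\Big\}.$$
Since $\omega(r)>0$ for every $r>0$, we always have $\delta\to0$ as $\varepsilon\to0$. If $\omega(r)$ is bounded below by a multiple of a power of $r$, then $\delta=O(\varepsilon\log\frac1\varepsilon)$. This covers finite mixtures and densities bounded below on compact manifolds. We put $\delta'=\delta$ if $\Psi$ is radial, and $\delta'=\sqrt\delta$ otherwise.

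**Theorem 1.6** *Fix $r_0,\pi_0>0$ and $b\ge1$. There are $C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$. Suppose that*

- *$K^{2r_0}\subset T$ and $\operatorname{dist}(T,\Pi)\ge r_0$,*
- *$p(s=1|x)\ge\pi_0$ on $K^{2r_0}$,*
- *$\varepsilon^b\le h\le\varepsilon$ and $m\,h^{d+4}R^*\ge1$.*

*Then*
$$\mathbf E|\hat f_0-\eta(X_0)|\le C\,\delta'R^*=o(R^*).$$
*The constants do not depend on $m$, $h$, $T$ or the selection mechanism.*

Proof: We apply Theorem 1.1 with $\varphi=1/p$. Put $\theta=h/\varepsilon\le1$. Throughout $\varepsilon$ is small, so that $\varepsilon\le\delta\le\delta'$ and $h^2\le\theta^2\delta'$.

*Step 1: the cluster condition.* Let $\alpha=(k_h*q)/q$. For $\|y\|\le1$ we have
$$0\le\Psi(x+hy)-\Psi(x)-h\langle\nabla\Psi(x),y\rangle\le c_2h^2/2 .$$
As $k$ is radial, this gives
$$e^{-c_2\theta^2\varepsilon/2}\,M\big(\theta\|\nabla\Psi(x)\|\big)\le\alpha(x)\le M\big(\theta\|\nabla\Psi(x)\|\big). \tag{1.8}$$
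Each of $A_\pm(x)$ and $A(x)$ is a weighted average of $\alpha(x-z)$ over $z\in K$. Moreover $c_1\|x\|\le\|\nabla\Psi(x)\|\le c_2\|x\|$. With (1.3) we obtain
$$\bar A\le Ce^{C\|x\|},\qquad A\ge1-C\varepsilon\ \text{ everywhere},\qquad A\ge1+c\theta^2\ \text{ outside }K^{r_0}.$$
On $K^{r_0}$ we have $k_h*a\ge\pi_0$. By (1.6) we can take $v=c\theta^2\le1$.

*Step 2: the Bayes risk and the tails of the noise.* Let $x$ lie within $\varepsilon$ of $(z_++z_-)/2$, and let $z\in B(z_\pm,r)$ with $r\le1$. Then $\Psi(x-z)\le\Psi^*+C(r+\varepsilon)$. So both $p_\pm(x)$ are at least $\omega(r)Z_\varepsilon^{-1}e^{-(\Psi^*+C(r+\varepsilon))/\varepsilon}$. Integrating over $x$ and optimizing over $r$ gives, for a constant $C_2$,
$$R^*\ge e^{-(\Psi^*+C_2\delta)/\varepsilon}.$$
Put $L=C_2+d/2+2b$ and $t=\Psi^*+L\delta$. On $\{\Psi>t\}$ we have $e^{-\Psi/\varepsilon}\le e^{t-t/\varepsilon}e^{-\Psi}$. Since $e^{-\delta/\varepsilon}\le\varepsilon$, for every fixed $C'\ge0$
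$$\int_{\{\Psi>t\}}e^{C'\|y\|}q(y)\,dy\le C\varepsilon^{-d/2}e^{-t/\varepsilon}\le C\varepsilon^{2b}R^*\le Ch^2R^*. \tag{1.9}$$

*Step 3: localization at the passes.* On $\mathbb R^d\times K_+\times K_-$ consider the measure
$$\nu(dx,dz,dz')=\frac{2\,q(x-z)\,q(x-z')}{p(x)}\,dx\,\mu_+(dz)\,\mu_-(dz').$$
Its $x$-marginal is $w\,dx$, so its mass is at most $2R^*$. Its $(x,z)$-marginal is at most $2q(x-z)\,dx\,\mu_+(dz)$, and similarly for $(x,z')$. Let $E$ be the set where both $\Psi(x-z)\le t$ and $\Psi(x-z')\le t$. By (1.9) and the boundedness of $K$,
$$\int_{E^c}e^{C'\|x\|}\,d\nu\le Ch^2R^*. \tag{1.10}$$

On $E$ the point $x$ stays in a fixed ball. Put $u=x-z$ and $u'=z'-x$. Since $\Psi$ is even and strongly convex,
$$\Psi^*\le\Psi\Big(\frac{z'-z}2\Big)\le\frac{\Psi(u)+\Psi(u')}2-\frac{c_1}8\|u-u'\|^2\le\Psi^*+L\delta-\frac{c_1}8\|u-u'\|^2 .$$
This has three consequences on $E$:

- $\|u-u'\|=2\|x-\frac{z+z'}2\|\le C\sqrt\delta$;
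- $\Psi(\frac{z'-z}2)\le\Psi^*+L\delta$;
- both $\Psi(u)$ and $\Psi(u')$ lie within $L\delta$ of $\Psi^*$.

By the first two and the compactness of $K_+\times K_-$, we have $\operatorname{dist}(x,\Pi)<r_0$ on $E$ once $\varepsilon$ is small. Hence $x\notin T$ on $E$, and (1.10) gives
$$\int_Tw\le Ch^2R^*. \tag{1.11}$$
Moreover, on $E$,
$$\big|\,\|\nabla\Psi(x-z)\|-\|\nabla\Psi(x-z')\|\,\big|\le C\delta'. \tag{1.12}$$
In general this follows from $\|u-u'\|\le C\sqrt\delta$, because $\nabla\Psi$ is odd and Lipschitz. If $\Psi(x)=\psi(\|x\|)$, then $\psi'$ is bounded below on $\{\psi\ge\Psi^*/2\}$. The third consequence then gives $|\,\|u\|-\|u'\|\,|\le C\delta$, and (1.12) follows since $\psi'$ is Lipschitz.

*Step 4: the bias.* By the definition of $\nu$,
$$\int w\,|A_+-A_-|\le\int|\alpha(x-z)-\alpha(x-z')|\,d\nu .$$
On $E$ the integrand is at most $C\theta^2\delta'$, by (1.3), (1.8) and (1.12). On $E^c$ it is at most $Ce^{C\|x\|}$, and (1.10) applies. Together with $|a_+-a_-|\le1_T$ and (1.11), this gives
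$$\int|\beta|\le C\theta^2\delta'R^*.$$

*Step 5: the fluctuations.* By assumption $1/N\le Ch^4R^*$. Splitting $\nu$ into $E$ and $E^c$ shows that $\int w\bar Ae^{\|x\|}\le CR^*$. By the Cauchy-Schwarz inequality,
$$\int\sqrt{\frac{w\bar A}N}\le N^{-1/2}\Big(\int w\bar Ae^{\|x\|}\Big)^{1/2}\Big(\int e^{-\|x\|}\Big)^{1/2}\le Ch^2R^*.$$
By (1.9) there is a fixed ball outside of which $p$ has mass at most $Ch^2R^*$. On bounded sets $\|\nabla\log p\|\le C/\varepsilon$, so $pQ\le C$ inside this ball by (1.6). The last term of (1.4) is therefore at most $C/(vN)+Ch^2R^*\le Ch^2R^*$.

Altogether $\theta^2\mathcal E\le C\theta^2\delta'R^*$. The theorem follows from (1.2) and (1.11). $\square$

The selection may depend on the label in an arbitrary way, also inside $T$. The required sample size is $1/R^*$ up to a power of $\varepsilon$. This is exponential in $1/\varepsilon$, but a sample much smaller than $1/R^*$ typically contains no point which the Bayes classifier gets wrong.

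For small $r_0$ an admissible $T$ can be found from unlabeled data. No pass lies in $K$, since it would form a pair with a smaller value of $\Psi$. Let $5r_0\le\operatorname{dist}(K,\Pi)$, and let $T$ be the $3r_0$-neighborhood of $\lceil1/\varepsilon\rceil$ independent test points. With probability tending to one their noise vectors are shorter than $r_0/2$ and their values of $Z$ form an $r_0/2$-net of $K$. Then $K^{2r_0}\subset T\subset K^{4r_0}$, and the theorem applies conditionally on these points.

Hein [2009] observes that cross-validation on the training labels fails under general sample selection bias. The propagated values offer a substitute. For a labeling $g\in\{-1,1\}^{m+1}$ define its test risk on the sample and the corresponding estimate,
$$R(g)=\frac1{m+1}\sum_i\frac{1-g_i\,\eta(X_i)}2,\qquad\hat R(g)=\frac1{m+1}\sum_i\frac{1-g_i\hat f_i}2 .$$
Note that $\mathbf E\min_gR(g)=R^*$.

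**Corollary 1.7** *Under the conditions of Theorem 1.6,*
$$\mathbf E\max_g|\hat R(g)-R(g)|\le C\delta'R^*\qquad\text{and}\qquad\mathbf E\,R(\operatorname{sign}\hat f)\le(1+C\delta')R^*,$$
*where ties are broken arbitrarily.*

Proof: For every $g$ we have $|\hat R(g)-R(g)|\le\frac1{2(m+1)}\sum_i|\hat f_i-\eta(X_i)|$, which gives the first claim. The second follows because $\operatorname{sign}\hat f$ minimizes $\hat R$. $\square$

Thus the test risks of all classifiers are estimated simultaneously, with an error which is negligible even against the smallest of them.

## 1.6 Examples and sharpness

We take $d=1$, Gaussian noise of variance $\varepsilon$, $h=\varepsilon$ and $T=\{|x|\ge\frac12\}$.

First let $\mu_\pm$ be point masses of weight $\frac12$ at $\pm1$. This is the one-dimensional version of the test distribution in the experiments of Hein [2009], and $\eta(x)=\tanh(x/\varepsilon)$. A constant selection index $s\in(-1,1)$ moves the Bayes threshold of the training distribution to $-\varepsilon\operatorname{artanh}s$. By the Gaussian tail asymptotics, its test risk is $(1+o(1))R^*/\sqrt{1-s^2}$. Selection bias therefore costs an arbitrarily large factor even for small noise, and Corollary 1.7 removes this factor.

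The following proposition shows that Theorem 1.6 fails for every $\lambda\neq0$, and that its rate for isotropic noise cannot be improved, not even by the logarithm.

**Proposition 1.8** *The following hold for all small $\varepsilon$ and every selection mechanism, with $c>0$ independent of $\varepsilon$.*

*(a) If $\mu_\pm$ are point masses of weight $\frac12$ at $\pm1$ and $\lambda\ne0$, then $\liminf_{m\to\infty}\mathcal E\ge cR^*$.*

*(b) If $\mu_+$ is a point mass of weight $\frac12$ at $1$, $\mu_-$ has density $\frac12$ on $[-2,-1]$ and $\lambda=0$, then $\liminf_{m\to\infty}\mathcal E\ge c\,\varepsilon\log(1/\varepsilon)\,R^*$.*

Proof: We use Theorem 1.2 and the tail bound $\int_r^\infty q\le\varepsilon q(r)/r$.

(a) With $P=q(1)$ we have $R^*\le\varepsilon P$ and $p(\varepsilon t)=Pe^{-\varepsilon t^2/2}\cosh t$. Hence $D(\varepsilon t)/P\to M(1)\cosh t$ locally uniformly. Since $\cosh(t+y)\,(\tanh(t+y)-\tanh t)=\sinh y/\cosh t$, we get uniformly for $t\in[1,2]$
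$$\frac{\beta^{(\lambda)}(\varepsilon t)}{P^{1-\lambda}}\to\frac{M(1)^{-\lambda}}{\cosh t}\int_0^1k(y)\sinh y\,\big[\cosh^{-\lambda}(t+y)-\cosh^{-\lambda}(t-y)\big]\,dy .$$
For $\lambda\ne0$ and $y>0$ the square bracket has a strict constant sign. So for $U=[\varepsilon,2\varepsilon]$ we have $\int_U|\beta^{(\lambda)}|\ge c\varepsilon P^{1-\lambda}$. The denominator in Theorem 1.2 is at most $CP^{-\lambda}$, which proves the claim.

(b) Let $x_\varepsilon=-\frac\varepsilon2\log\frac1\varepsilon$ and $U=[x_\varepsilon,x_\varepsilon+\varepsilon]$. We have
$$p_+(x)=\tfrac12q(1-x),\qquad p_-(x)=\tfrac12q(1+x)\int_0^1e^{-((1+x)y+y^2/2)/\varepsilon}\,dy .$$
On $U$ both the integral and $q(1-x)/q(1+x)=e^{2x/\varepsilon}$ are of order $\varepsilon$. Hence $w\asymp p_+\asymp p_-\asymp p_+(x_\varepsilon)$ on $U$. The risk of the threshold $x_\varepsilon$ is at most $C\varepsilon(p_+(x_\varepsilon)+p_-(x_\varepsilon))$ by the tail bound. Therefore $\int_Uw\ge cR^*$.

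By (1.8), $A_+(x)=M(1-x)+O(\varepsilon)$ on $U$. Further, $A_-(x)$ is the average of $\alpha(1+x+y)$ with respect to the normalized integrand above, under which $y$ has mean $O(\varepsilon)$. Thus $A_-(x)=M(1+x)+O(\varepsilon)$. Since $M'(1)>0$, we obtain $A_+-A_-\ge c\,\varepsilon\log\frac1\varepsilon$ on $U$. As $A$ is bounded on $U$, Theorem 1.2 gives the claim. $\square$

## 1.7 Conclusion

For clusters of arbitrary shape observed with additive noise, the graph-based regularizer does more than place the decision boundary in a region of low density. It reconstructs the test regression function where the labels have been discarded. The reconstruction is exact in the limit for Laplace noise, and accurate up to a vanishing fraction of the Bayes risk for small noise of Gaussian type. In both cases the weight $p^2$, that is $\lambda=0$, is the only member of the family with this property.

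We have treated hard label constraints and a trusted region which is independent of the sample. In Theorem 1.5 this region has to locate the cores up to the order of the bandwidth, and we have not analyzed how to estimate it at that accuracy. The noise was also assumed to be the same for both classes. Theorems 1.1 and 1.2 do not need this assumption, and it remains open whether a reweighting of the graph can remove the bias when the noise depends on the class.
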